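\documentclass[oneside,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1.5cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Mh}{\widehat M}
\newcommand{\Vh}{\widehat V}
\newcommand{\Ph}{\widehat{\mathrm P}}
\newcommand{\Sd}{\mathcal{S}^{d}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bI}{\mathbf{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

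\begin{document}

\title{On Stein's test of uniformity on an unknown manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of uniformity on spheres and other manifolds use the geometry of the support. We study what is lost when this geometry has to be learned from the sample. The data are $n$ independent noiseless points on an unknown closed $d$-dimensional submanifold from a known bounded $C^k$ class, $k\ge2$ an integer, with a density bounded away from zero and infinity. If $k\ge3$ and $d<2(1+\sqrt5)(k-1)$, a reweighted Laplace--Beltrami Stein test, computed from the point cloud, is asymptotically equivalent to the test that knows the manifold, under uniformity and under root-$n$ local alternatives. If $d>2(1+\sqrt5)(k-1)$, no test has nontrivial worst-case power against root-$n$ von Mises--Fisher alternatives, even on manifolds arbitrarily close to the sphere. We then consider densities with at least three quarters of their squared $L^2$ deviation from uniformity at frequencies up to $\omega$. With $\rho^\circ=\omega^{d/4}n^{-1/2}$, the rate for a known manifold, and $\gamma=4(k-1)/d$, the minimax detection rate is
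\[
\rho^*=\rho^\circ+n^{-\gamma/2}(\rho^\circ)^{\gamma/(1+\gamma)},
\]
provided that $\omega$ exceeds a constant, $\omega^d\le n$, and $\omega^d(\rho^*)^4$ is bounded. There are no logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Stein operator turns a distributional hypothesis into a family of moment conditions that involve no normalizing constant. For the uniform law $\nu_M$ on a closed manifold $M\subset\R^p$, the Laplace--Beltrami operator $\Delta_M$ plays this role. \citet{AEG} apply it to the functions $e_{\bt}(x)=e^{\lambda\bt^\top x}$, $\lambda>0$, on the hypersphere, and point out that the construction extends to other closed manifolds. For an independent and identically distributed (iid) sample $X_1,\ldots,X_n$, we write the resulting statistic as
\begin{align}
T_n^M(\lambda):=\bigg\|\frac1{\sqrt n}\sum_{i=1}^n\Delta_Me_{\bt}(X_i)\bigg\|^2_{L^2(\varpi)},\label{eq:oracle}
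\end{align}
where $\varpi$ is a rotation-invariant probability measure on the closed unit ball, other than the point mass at the origin. Their statistic is the case $M=\mathcal S^{p-1}$, $\varpi=\nu_M$.

Although \eqref{eq:oracle} does not need the volume of $M$, it needs $M$ itself. So do the Sobolev tests of \citet{Gine} and \citet{Jupp} and the kernel Stein tests of \citet{Xu}, while the nearest-neighbor tests of \citet{EHY} need the normalized null density. In manifold learning, however, the support is seen only through the sample. Uniformity remains a basic hypothesis there: for instance, it is the condition under which the standard graph Laplacian estimates $\Delta_M$ \citep{BN}.

Formally, let the sample have density $f$ with respect to $\nu_M$, where $M$ is an unknown member of a class $\Mc$ of $d$-dimensional $C^k$ submanifolds. We test
\begin{align}
\mathcal H_0\colon f=1\quad\text{vs.}\quad\mathcal H_1\colon f\ne1,\label{eq:problem}
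\end{align}
with $M$ as a nuisance parameter. \citet{BCP} test uniformity on an unknown planar region, where the reference measure is Lebesgue measure and only the boundary is unknown. In \eqref{eq:problem}, the reference measure itself is unknown. Building on \citet{AL}, \citet{Divol} estimates it at the nearly optimal Wasserstein rate $(\log n/n)^{k/d}$, which is negligible on the scale $n^{-1/2}$ only if $d<2k$. To our knowledge, no optimal detection rates for \eqref{eq:problem} have been published.

Throughout, put
\[
\beta:=k-1,\qquad\gamma:=4\beta/d.
\]
We prove three results, all for noiseless data with a density bounded above and below.
\begin{enumerate}
\item If $d<2(1+\sqrt5)\beta$ and $k\ge3$, the test based on \eqref{eq:oracle} can be reproduced without knowing $M$, under $\mathcal H_0$ and under root-$n$ local alternatives (Theorem~\ref{thm:stein}). For $k=2$, the same holds with centered exponentials in place of $\Delta_Me_{\bt}$.
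\item If $d>2(1+\sqrt5)\beta$, no test that is valid on $\Mc$ has nontrivial worst-case power against root-$n$ von Mises--Fisher alternatives (Theorem~\ref{thm:vmf}).
\item For alternatives concentrated at frequencies up to $\omega\le n^{1/d}$, a localized test attains the rate
\begin{align}
\rho_n^*:=\rho_n^\circ+n^{-\gamma/2}(\rho_n^\circ)^{\gamma/(1+\gamma)},\qquad\rho_n^\circ:=\omega^{d/4}n^{-1/2}.\label{eq:rate}
\end{align}
This rate is minimax if $\omega$ exceeds a constant and $\omega^d(\rho_n^*)^4$ is bounded (Theorem~\ref{thm:minimax}).
\end{enumerate}
The first term of \eqref{eq:rate} is the classical rate of \citet{Ingster} for a known support. The second is the price of not knowing $M$, and it dominates at low frequencies.

The following heuristic explains \eqref{eq:rate}. Corrugations of wavelength $h$ can increase the local volume of a $C^k$ manifold by a relative amount $h^{2\beta}$, and so imitate a change of density of that size. Their slopes are visible only to pairs of observations within distance $h$. Each such pair carries information of order $(h/\delta)^{4\beta}$, where $\delta=n^{-1/d}$, because tangent spaces are known only up to an angle $\delta^\beta$. There are $n^2h^d$ pairs, and detecting an unknown pattern on $\omega^d$ regions requires total information $\omega^{d/2}$. Solving for $h^{2\beta}$ gives the second term. For bounded $\omega$, it is negligible exactly when $\gamma(1+\gamma)>1$, that is, when $d/(4\beta)$ is below the golden ratio.

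Several ideas in the proofs are borrowed. Second-order bias correction goes back to \citet{BR}. Close pairs determine the optimal rates in \citet{Robins} and in the variance estimation problem of \citet{Shen}, whose lower bounds, like ours, make isolated observations uninformative. Creating volume by corrugation is the device of \citet{Nash} and \citet{Kuiper}.

Section~\ref{sec:construction} specifies the model and constructs the statistics. Section~\ref{sec:asymptotic} states the results, and Section~\ref{sec:connections} relates them to Sobolev alternatives and to estimation problems. Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Construction of the test statistics}
\label{sec:construction}

Fix integers $1\le d<p$ and $k\ge2$. Let $\Mc=\Mc(L)$ be the class of compact connected $d$-dimensional submanifolds $M\subset B(0,L)\subset\R^p$ without boundary that have the following property. For each $x\in M$, inside $B(x,1/L)$ the manifold coincides with the image of
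\[
\Phi_x(y)=x+y+\Gamma_x(y),\qquad y\in T_xM,
\]
where $\Gamma_x\colon T_xM\to(T_xM)^\perp$ is $C^k$, $\Gamma_x(0)=0$, $D\Gamma_x(0)=0$, and $\|D^j\Gamma_x\|_\infty\le L$ for $1\le j\le k$. This is essentially the model of \citet{AL} and \citet{Divol}. We take $L\ge2$ so large that $\Mc$ contains a $C^k$ neighborhood of the unit sphere $\Sd\subset\R^{d+1}\subset\R^p$.

Derivatives of functions on $M$ are taken in the charts $\Phi_x$. We write $V=\vol(M)$, $\nu_M=\vol/V$, and $\|\cdot\|$ for the norm of $L^2(\nu_M)$. All densities satisfy $1/L\le f\le L$. Stochastic orders are uniform in $(M,f)$, and $c,C$ denote positive constants that do not depend on $n$, $\omega$, $M$, or $f$.

We project the data onto a pilot manifold and reweight them by an estimate of the Jacobian of the projection. Let $n/(2\log n)\le m\le n/4$ and $\delta=m^{-1/d}$.

\begin{lemma}\label{lem:smooth}
There is a constant $L'$ with the following property. Let $\Mc_\delta$ consist of the $C^{k+1}$ members of $\Mc(L')$ with $\|D^{k+1}\Gamma_x\|_\infty\le L'/\delta$ for all $x$. For small $\delta$, every $M\in\Mc$ is within Hausdorff distance $L'\delta^k$ of a member of $\Mc_\delta$.
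\end{lemma}

Fix a sequence that is Hausdorff dense in $\Mc_\delta$, and let $\Mh$ be its first member that passes within $2L'\delta^k$ of each of $X_1,\ldots,X_m$. Let $\pi$ be the nearest-point projection onto $\Mh$, and let $\bP(x)$ be the orthogonal projector onto $T_{\pi(x)}\Mh$. Define
\[
r(x):=x-\pi(x),\quad\bA:=D\pi-\bP,\quad a_0:=\det(\bI+\bA)\big(1+\tfrac12\|\bA\|_F^2\big),\quad a_1:=\tfrac12\det(\bI+\bA).
\]
These functions depend only on $\Mh$. If they are undefined at an observation, an event of vanishing probability, all statistics are set to zero.

Up to fourth-order terms, the Jacobian of $\pi\colon M\to\Mh$ is $a_0-a_1\|\nabla_Mr\|_F^2$; see \eqref{eq:jac}. We estimate the gradient term from close pairs. Take a smooth function $K$ supported in $[0,1]$ with $\int_{\R^d}K(|z|^2)z_1^2\,\rd z=1$. For $\delta^2/2\le h\le\delta$ and $h_\ell=\ell h/(2\beta)$, put
\[
K_h(z):=\sum_{\ell=1}^{2\beta}(-1)^{\ell+1}\binom{2\beta}{\ell}h_\ell^{-d-2}K\big(|z|^2/h_\ell^2\big),\qquad\Vh:=\frac{\vol(\Mh)}{m^{-1}\sum_{i=m+1}^{2m}a_0(X_i)}.
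\]
For $I\subset\{2m+1,\ldots,n\}$ with $|I|\ge m$ and a function $\Psi$ on $\Mh$, set
\begin{align*}
\Ph_I(\Psi)&:=\frac1{|I|}\sum_{i\in I}w_i\Psi\big(\pi(X_i)\big),\\
w_i&:=a_0(X_i)-\frac{a_1(X_i)\Vh}{|I|-1}\sum_{j\in I\setminus\{i\}}K_h(X_i-X_j)\,|r(X_i)-r(X_j)|^2.
\end{align*}
The next result compares $\Ph_I$, centered using $\Mh$, with the empirical measure centered using $M$.

\begin{proposition}\label{prop:expansion}
There are nonnegative functions $\Lambda,G$ on $M$, determined by $X_1,\ldots,X_{2m}$ and $(M,f)$, with $\|\Lambda^4\|=O_P(1)$ and
\[
\|G\|=O_P(h^{2\beta})+o_P\big(n^{-1/2}+\|f-1\|\big),
\]
such that the following holds with probability tending to one. Let $\psi=\Psi\circ\pi$ be supported in a closed set $B\subset M$ and satisfy $|D^j\psi|\le\delta^{-j}$ for $0\le j\le\beta$. Put
\[
R(\Psi):=\bigg(\Ph_I(\Psi)-\frac1V\int_{\Mh}\Psi\,\rd\vol\bigg)-\bigg(\frac1{|I|}\sum_{i\in I}\psi(X_i)-\int\psi\,\rd\nu_M\bigg).
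\]
Then, conditionally on $X_1,\ldots,X_{2m}$, with $B^h$ the $h$-neighborhood of $B$ in $M$,
\[
|\E R(\Psi)|\le\int_BG\,\rd\nu_M,\qquad\mathbb V\mathrm{ar}\,R(\Psi)\le C\int_{B^h}\bigg(\frac\delta{|I|}+\frac{\Lambda^4\delta^{4\beta}}{m^2h^d}\bigg)\rd\nu_M.
\]
\end{proposition}

We use two statistics. The first is the counterpart of \eqref{eq:oracle}. For fixed $\lambda$, take $m=\lfloor n/\log n\rfloor$, $h=\delta m^{-1/(4\beta+d)}$, $I=\{2m+1,\ldots,n\}$, and
\[
\widehat T_n(\lambda):=|I|\,\big\|\Ph_I(\Delta_{\Mh}e_{\bt})\big\|^2_{L^2(\varpi)}.
\]

The second is localized at a frequency $\omega\in[1,n^{1/d}]$. Put $\tau=\omega^{d/2}/n$, $m=\lfloor n/4\rfloor$, and $h=\delta\tau^{1/(4\beta+d)}$, and take disjoint index sets $I_1,I_2$ of size $m$. Let $\chi\ge0$ be a smooth compactly supported function whose integer translates sum to one. Put $\chi_j(x)=\chi(x/b-j)$ for $j\in\mathbb Z^p$, where $b=c_0/\omega$ and $c_0$ is a sufficiently small constant. Define
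\[
S_n(\omega):=b^{-d}\sum_j\Ph_{I_1}\big(\chi_j-\nu_{\Mh}(\chi_j)\big)\,\Ph_{I_2}\big(\chi_j-\nu_{\Mh}(\chi_j)\big).
\]
Each centered bump is the Laplacian of a function on $\Mh$, so $S_n(\omega)$ is a split-sample Stein statistic for another class of test functions; compare \citet[Section~4.2]{AEG}.

\section{Asymptotic results}
\label{sec:asymptotic}

A sequence of tests $\phi_n$ has \emph{asymptotic level $\alpha$} if $\limsup_n\sup_{M\in\Mc}\E_{M,1}[\phi_n]\le\alpha$. Here $\E_{M,f}$ refers to sampling from $f\,\rd\nu_M$, and $\alpha\in(0,1)$.

\subsection{Limits under $\mathcal H_0$ and local alternatives}

Let $c_\alpha(M)$ be the $(1-\alpha)$-quantile of $\|\mathcal W\|^2_{L^2(\varpi)}$, where $\mathcal W$ is centered Gaussian with covariance kernel $\int\Delta_Me_{\boldsymbol s}\,\Delta_Me_{\bt}\,\rd\nu_M$. This is the asymptotic critical value for \eqref{eq:oracle}.

\begin{theorem}\label{thm:stein}
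Let $k\ge3$ and $d<2(1+\sqrt5)\beta$. Under $\mathcal H_0$, the probability that $\widehat T_n(\lambda)>c_\alpha(\Mh)$ tends to $\alpha$, uniformly in $M\in\Mc$. For every $\kappa\ge0$, uniformly over $(M,f)$ with $\|f-1\|\le\kappa/\sqrt n$,
\[
\widehat T_n(\lambda)-T_n^M(\lambda)=o_P(1),
\]
and the tests $\{\widehat T_n(\lambda)>c_\alpha(\Mh)\}$ and $\{T_n^M(\lambda)>c_\alpha(M)\}$ agree with probability tending to one.

The same conclusions hold for all $k\ge2$ and $d<2(1+\sqrt5)\beta$ if $\Delta_Me_{\bt}$ is replaced by $e_{\bt}-\nu_M(e_{\bt})$ throughout, and likewise for $\Mh$.
\end{theorem}

The bound on the dimension cannot be relaxed by any other procedure.

\begin{theorem}\label{thm:vmf}
Let $k\ge2$ and $d>2(1+\sqrt5)\beta$. Fix $\kappa>0$ and $\boldsymbol\mu\in\Sd$, and let $f_{M,n}$ be the density on $M$ proportional to $\exp(\kappa\boldsymbol\mu^\top x/\sqrt n)$. Every sequence of tests of asymptotic level $\alpha$ satisfies
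\[
\limsup_{n\to\infty}\inf_{M\in\Mc}\E_{M,f_{M,n}}[\phi_n]\le\alpha.
\]
This remains true if $\Mc$ is replaced, in the level and in the infimum, by an arbitrarily small $C^k$ neighborhood of $\Sd$.
\end{theorem}

Since $2(1+\sqrt5)\approx6.47$ is irrational, there is no boundary case. For $k=2,3,4$, the largest dimensions below the threshold are $6$, $12$, and $19$.

\subsection{Minimax detection rates}

Let $\Pi_\omega$ be the orthogonal projector of $L^2(\nu_M)$ onto the eigenfunctions of $-\Delta_M$ with eigenvalue at most $\omega^2$. On the sphere, these are the harmonics of degree up to about $\omega$. Consider the alternatives
\[
\mathcal A(\omega,\rho):=\big\{(M,f):\ M\in\Mc,\ \|f-1\|\ge\rho,\ \|f-\Pi_\omega f\|\le\tfrac12\|f-1\|\big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $k\ge2$, let $\omega=\omega_n\in[1,n^{1/d}]$, and let $\rho_n^*$ be given by \eqref{eq:rate}.
\begin{enumerate}
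\item[(i)] For a suitable constant $C_\alpha$, the test $\{S_n(\omega)>C_\alpha(\rho_n^*)^2\}$ has asymptotic level $\alpha$. If $\rho_n/\rho_n^*\to\infty$, its power tends to one uniformly on $\mathcal A(\omega,\rho_n)$.
\item[(ii)] There is a constant $\omega_0$ such that, if $\omega\ge\omega_0$, $\omega^d(\rho_n^*)^4=O(1)$, and $\rho_n/\rho_n^*\to0$, then every sequence of tests of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\inf_{(M,f)\in\mathcal A(\omega,\rho_n)}\E_{M,f}[\phi_n]\le\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The second term of \eqref{eq:rate} exceeds the first exactly when $\omega^{d/2}<n^{1-\gamma-\gamma^2}$. The condition $\omega^d(\rho_n^*)^4=O(1)$ holds whenever the first term dominates. It holds for all $\omega\le n^{1/d}$ if $d\le4(1+\sqrt3)\beta$. It also holds whenever $\omega^{-s}\asymp\rho_n^*$ for some $s\ge d/4$, which is the relation between frequency and separation for smoothness $s$.
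\end{remark}

\section{Connections to other problems}
\label{sec:connections}

\subsection{Sobolev alternatives}

If $\|(-\Delta_M)^{s/2}f\|\le L$, then $\|f-\Pi_\omega f\|\le L\omega^{-s}$. Choosing $\omega$ with $\omega^{-s}=\rho_n^*$ in Theorem~\ref{thm:minimax}(i) therefore gives the following.

\begin{corollary}\label{cor:sobolev}
Let $s\ge d/4$. Uniformly over $M\in\Mc$, densities with $\|(-\Delta_M)^{s/2}f\|\le L$ are detected at the $L^2$ separation rate
\[
n^{-\frac{2s}{4s+d}}+n^{-\frac{4s\beta(d+2\beta)}{d(4s\beta+ds+d\beta)}}.
\]
In particular, Ingster's rate $n^{-2s/(4s+d)}$ is attained without knowing $M$ if $\gamma(1+\gamma)\ge4s/(4s+d)$.
\end{corollary}

When the second term dominates, Corollary~\ref{cor:sobolev} is only an upper bound. The densities used for Theorem~\ref{thm:minimax}(ii) have a small component at very high frequencies, so they need not lie in the Sobolev ball.

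\subsection{Estimation of measures and of variances}

Theorem~\ref{thm:stein} goes beyond the range $d<2k$ in which the Wasserstein bound of \citet{Divol} is $o(n^{-1/2})$. The distances of the observations from $\Mh$ are known, so the term of order $\delta^k$ in the Jacobian is accounted for by $a_0$. The next term has order $\delta^{2\beta}$, which is $o(n^{-1/2})$ only if $d<4\beta$. The close pairs are used to reach the remaining dimensions.

The pair correction resembles a difference-based variance estimator, with the residual slope $\nabla_Mr$ in the role of the noise. In regression, roughness of the design density is a serious obstacle for such estimators; see \citet{AronowLopatto}. Here the design density is the object under test. The bias it causes is $o_P(\|f-1\|)$, and hence negligible against the signal.

\section{Discussion}
\label{sec:disc}

In the noiseless $C^k$ model, root-$n$ testing of uniformity survives the loss of the support exactly when $d<2(1+\sqrt5)(k-1)$. Above this dimension, unresolved geometry limits the detection of low-frequency alternatives.

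Several questions remain. Our pilot manifold is found by exhaustive search and uses $d$, $k$, and $L$; efficient and adaptive versions are needed for applications. We do not treat observation noise or boundaries. We have not determined the minimax rate when $\omega^d(\rho_n^*)^4\to\infty$, which corresponds to smoothness $s<d/4$, nor whether the second term of Corollary~\ref{cor:sobolev} is sharp for Sobolev balls.

\appendix
\section{Proofs}
\label{sec:proofs}

Members of $\Mc$ have reach at least $c$ \citep[Theorem~4.18]{Federer}. Their volume is of order one, and their balls of small radius $t$ have volume of order $t^d$. Throughout, $n$ is large.

\subsection{The pilot manifold and the weights}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Cover $\Mc$ by finitely many Hausdorff balls of a small fixed radius $\epsilon$ with centers in $\Mc$, and approximate each center in $C^2$ by a $C^\infty$ manifold. Each $M$ is then within $2\epsilon$ of one of these finitely many manifolds, say $M_0$. Both have reach at least $c$, so their tangent spaces at nearby points differ by $O(\sqrt\epsilon)$. The nearest-point projection $M\to M_0$ is therefore a diffeomorphism, and its inverse $u\colon M_0\to\R^p$ is uniformly bi-Lipschitz with $\|u\|_{C^k}\le C$. Convolution in charts of $M_0$ with a kernel of order $k$ gives $u_\delta$ with $\|u_\delta-u\|_{C^j}\le C\delta^{k-j}$ for $j\le k$, and $\|u_\delta\|_{C^{k+1}}\le C/\delta$. The manifold $u_\delta(M_0)$ has the required properties.
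\end{proof}

Let $\Omega_m$ be the event that $X_1,\ldots,X_m$ are $\bar\delta$-dense in $M$, where $\bar\delta=\delta\log^2m$. A union bound gives $\mathbb P(\Omega_m)\to1$.

\begin{lemma}\label{lem:pilot}
On $\Omega_m$, the map $\pi\colon M\to\Mh$ is a diffeomorphism, and the ambient derivatives of $\pi$ of order at most $k$ are bounded by $C$ on $M\cup\Mh$. There is a function $\Lambda\colon M\to[1,C\log^{2k}m]$ with $\sup_x\E[\Lambda(x)^81_{\Omega_m}]\le C$ such that
\begin{align}
|D^jr(x')|\le C\Lambda(x)\delta^{k-j}\qquad\text{for }x,x'\in M,\ |x-x'|\le2\delta,\ 0\le j\le k.\label{eq:r}
\end{align}
\end{lemma}

\begin{proof}
We use a sampling inequality \citep{WR}. There is $c_1>0$ such that, if $Z$ is a $c_1t$-dense subset of the ball $B_t\subset\R^d$ of radius $t$, then
\begin{align}
\sup_{B_t}|D^jF|\le Ct^{-j}\Big(\max_Z|F|+t^k\sup_{B_t}|D^kF|\Big),\qquad0\le j\le k.\label{eq:sampling}
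\end{align}
It follows from Taylor's formula and Markov's inequality for polynomials of degree less than $k$.

Write $\Mh$ as the graph of $\Gamma$ over its tangent space at $\pi(x)$. The projection of a point $(y_1,y_2)$ near $x$ is $(y,\Gamma(y))$, where
\[
y-y_1+D\Gamma(y)^\top\big(\Gamma(y)-y_2\big)=0.
\]
When this equation is differentiated at most $k$ times, $D^{k+1}\Gamma$ occurs only multiplied by $\Gamma(y)-y_2$. Hence $|D^j\pi(x)|\le C(1+|r(x)|/\delta)$ for $j\le k$. On $\Omega_m$ we have $|r|\le2\bar\delta$ on $M$, so $\|r\|_{C^k(M)}\le C\log^2m$. Since $|r(X_i)|\le2L'\delta^k$ for $i\le m$, \eqref{eq:sampling} with $t=C\bar\delta$ gives $|r|\le C\bar\delta^k\log^2m\le\delta$ on $M$. The bound on the derivatives of $\pi$ follows.

Let $t(x)$ be the smallest $t\in\{2\delta,4\delta,\ldots\}$ such that, in the chart $\Phi_x$, the pilot points in $B_t$ are $c_1t$-dense in $B_t$. Then $\mathbb P(t(x)>t)\le Ce^{-cmt^d}$ for $t\le c$, and $t(x)\le C\bar\delta$ on $\Omega_m$. Taking $\Lambda=(t(x)/\delta)^k$ and applying \eqref{eq:sampling} proves \eqref{eq:r} and the moment bound.

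Finally, $r$ is small in $C^1$, so $\pi=\mathrm{id}-r$ is an injective local diffeomorphism on $M$. Its image is open and closed in the connected manifold $\Mh$.
\end{proof}

The next lemma gives a bias of order $h^{2\beta}$, although the volume element has only $\beta$ derivatives.

\begin{lemma}\label{lem:bias}
On $\Omega_m$, let $\varphi$ be supported in a closed set $B\subset M$, with $|D^j\varphi|\le\delta^{-j}$ for $0\le j\le\beta$. Then, with integrals taken with respect to $\vol$,
\[
\bigg|\iint\varphi(x)K_h(x-x')|r(x)-r(x')|^2-\int\varphi\|\nabla_Mr\|_F^2\bigg|\le Ch^{2\beta}\int_B\Lambda^2.
\]
\end{lemma}

\begin{proof}
By a partition of unity at a fixed scale, we may work in one graph chart $\Phi$ with $|D\Phi|\le3/2$ and volume density $J$. Let $\mathcal I(t)$ be the double integral with $t^{-d-2}K(|\cdot|^2/t^2)$ in place of $K_h$. Substituting $x=\Phi(y)$ and $x'=\Phi(y+tz)$ gives
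\[
\mathcal I(t)=\int_{|z|\le1}\int\varphi(y)J(y)J(y+tz)K(|\Phi_t|^2)\,|r_t|^2\,\rd y\,\rd z,
\]
where $\Phi_t=\int_0^1\partial_z\Phi(y+stz)\,\rd s$, $r_t=\int_0^1\partial_zr(y+stz)\,\rd s$, and $\partial_z$ is the derivative in $y$ along $z$. The formula extends to $t=0$, and the normalization of $K$ gives $\mathcal I(0)=\int\varphi\|\nabla_Mr\|_F^2$. Up to sign, the quantity to be bounded is the forward difference of $\mathcal I$ at $0$ of order $2\beta$ and step $h/(2\beta)$.

In the displayed formula we may assume that $J$, $\Phi$, and $r$ are smooth, since mollification preserves the bounds used below and the forward difference passes to the limit. It then suffices to show $|\mathcal I^{(2\beta)}(t)|\le C\int_B\Lambda^2$ for $0\le t\le h$.

Call a \emph{factor of order $j$} an expression $\int_0^1\partial_z^jF(y+stz)\,\mu(\rd s)$, where $\mu$ is a measure of mass at most one and $F$ is $\varphi$, $J$, or a component of $\partial_z\Phi$ or $\partial_zr$. Both $\partial_t$ and $\partial_z$ raise the order of a factor by one. After $2\beta$ differentiations in $t$, the integrand is a finite sum of products of a bounded smooth function of $\Phi_t$ and factors of total order $2\beta$. Each product has one $\varphi$-factor and two $r$-factors.

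At most one factor has order larger than $\beta$. If its order is $\beta+i$, integrate by parts $i$ times in $y$ along $z$. Its order becomes $\beta$, and the other factors then have total order $\beta$. Thus all factors have order at most $\beta$, and the total is still $2\beta$. By \eqref{eq:r}, an $r$-factor of order $j$ is at most $C\Lambda(x)\delta^{\beta-j}$. Any other factor of order $j$ is at most $C\delta^{-j}$. Each product is therefore at most $C\Lambda(x)^2$, and it vanishes for $x\notin B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Work on $\Omega_m$. We have $D\pi=(\bI-\mathbf S_r)^{-1}\bP$, where $\mathbf S_r$ is the shape operator of $\Mh$ in the normal direction $r$. Hence $\bA=\bP\bA\bP$ and $\|\bA\|_F\le C|r|$. Let $\bN=\bI-\bP$, and let the columns of $\bO$ be an orthonormal basis of $T_xM$. The Jacobian of $\pi\colon M\to\Mh$ is
\[
\mathrm{Jac}=\det(\bI+\bA)\det(\bI_d-\bO^\top\bN\bO)^{1/2}=\det(\bI+\bA)\big(1-\tfrac12\|\bN\bO\|_F^2+O(\|\bN\bO\|_F^4)\big).
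\]
Since $Dr=\bN-\bA$ and the two terms have orthogonal ranges, $\|\nabla_Mr\|_F^2=\|\bN\bO\|_F^2+\|\bA\bO\|_F^2$. On the range of $\bP$, the matrix $\bP\bO\bO^\top\bP$ has the eigenvalues of $\bI_d-\bO^\top\bN\bO$. Hence $\|\bA\bO\|_F^2=\|\bA\|_F^2(1+O(\|\bN\bO\|_F^2))$. With \eqref{eq:r}, we obtain
\begin{align}
\mathrm{Jac}=a_0-a_1\|\nabla_Mr\|_F^2+O(\Lambda^4\delta^{4\beta}).\label{eq:jac}
\end{align}
Also $|a_0-1|\le\delta$ and $\Lambda^2\delta^{2\beta}\le\delta$. As $\bP=(D\pi)\circ\pi$, the derivatives of $a_1$ up to order $\beta$ are bounded.

By \eqref{eq:jac}, $\vol(\Mh)/V=\int a_0\,\rd\nu_M+O_P(\delta^{2\beta})$. It follows that $\Vh$ is bounded and
\[
|\Vh/V-1|=O_P\big(\delta^{2\beta}+\delta m^{-1/2}+\delta\|f-1\|\big).
\]

Put $H(x,x')=a_1(x)\psi(x)K_h(x-x')|r(x)-r(x')|^2$. By \eqref{eq:r},
\begin{align}
|H(x,x')|\le C\Lambda(x)^2\delta^{2\beta}h^{-d}\,1\{x\in B,\ |x-x'|\le h\}.\label{eq:H}
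\end{align}
Since $V^{-1}\int_{\Mh}\Psi\,\rd\vol=\int\psi\,\mathrm{Jac}\,\rd\nu_M$,
\[
\E R(\Psi)=\int(a_0-1)\psi(f-1)\,\rd\nu_M+\int\psi(a_0-\mathrm{Jac})\,\rd\nu_M-\Vh\iint H(x,x')f(x)f(x')\,\rd\nu_M\,\rd\nu_M.
\]
In the last term, replace $f(x)f(x')$ by $1$ and $\Vh$ by $V$, bounding the errors by \eqref{eq:H}. By Lemma~\ref{lem:bias} and \eqref{eq:jac}, the last two terms then cancel up to $Ch^{2\beta}\int_B\Lambda^4\,\rd\nu_M$, because $\delta^2\le2h$. This proves the bound on the mean with
\[
G=C\Lambda^4\big(h^{2\beta}+\delta^{2\beta}|\Vh/V-1|\big)+C\delta\big(|f-1|+|f-1|_h\big),
\]
where $|f-1|_h(x)$ is the average of $|f-1|$ over $M\cap B(x,h)$. Local averaging is bounded on $L^2(\nu_M)$, so $\|G\|$ has the stated order.

The random part of $R(\Psi)$ is the sample mean of $(a_0-1)\psi$ minus $\Vh$ times a $U$-statistic with kernel $H$. The function $(a_0-1)\psi$ and both one-variable conditional means of $H$ are bounded by $C\delta1_{B^h}$. Moreover, $\E H^2\le C\delta^{4\beta}h^{-d}\int_B\Lambda^4\,\rd\nu_M$. Hoeffding's variance formula completes the proof.
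\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
If $\|f-1\|\le\kappa/\sqrt n$, the likelihood ratio of the sample with respect to $\nu_M^{\otimes n}$ has second moment at most $e^{\kappa^2}$. It thus suffices to work under $\mathcal H_0$.

Let $\psi_{\bt}=(\Delta_{\Mh}e_{\bt})\circ\pi$. The Laplacian involves two derivatives of the charts of $\Mh$. Hence the derivatives of $\psi_{\bt}$ are $O(1)$ up to order $\beta-1$ and $O(1/\delta)$ at order $\beta$, and Proposition~\ref{prop:expansion} applies to $\psi_{\bt}/C$ with $B=M$. For the chosen bandwidth,
\[
\frac{\delta^{4\beta}}{m^2h^d}=h^{4\beta}=m^{-\gamma-\gamma/(1+\gamma)}=o(1/n),
\]
because $d<2(1+\sqrt5)\beta$ means $\gamma(1+\gamma)>1$. Stein's identity on $\Mh$ gives $\int_{\Mh}\Delta_{\Mh}e_{\bt}\,\rd\vol=0$. Therefore, in $L^2(\varpi)$,
\[
|I|^{1/2}\,\Ph_I(\Delta_{\Mh}e_{\bt})=|I|^{-1/2}\sum_{i\in I}\big(\psi_{\bt}(X_i)-\nu_M(\psi_{\bt})\big)+o_P(1).
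\]
For $k\ge3$, \eqref{eq:r} gives $\|r\|_{C^2(M)}\to0$ on $\Omega_m$, so $\psi_{\bt}-\Delta_Me_{\bt}\to0$ uniformly. A variance bound lets us replace $\psi_{\bt}$ by $\Delta_Me_{\bt}$, and then $I$ by $\{1,\ldots,n\}$, since $m=o(n)$. This proves $\widehat T_n(\lambda)-T_n^M(\lambda)=o_P(1)$.

For the critical values, take any sequence $M_n\in\Mc$. The centered random function $\bt\mapsto\Delta_{M_n}e_{\bt}(X_1)$ is uniformly bounded and Lipschitz, so it lies in a fixed compact subset of $L^2(\varpi)$. Along a subsequence, its law converges weakly. The limit is not a point mass, because
\begin{align}
-\iint\big(e_{\bt}-\nu_M(e_{\bt})\big)\Delta_Me_{\bt}\,\rd\nu_M\,\rd\varpi=\iint|\nabla_Me_{\bt}|^2\,\rd\nu_M\,\rd\varpi\ge c.\label{eq:nondeg}
\end{align}
Since $\mathrm{Jac}\to1$ uniformly, the corresponding law for $\Mh$ has the same limit. By the central limit theorem in Hilbert spaces, $T_n^{M_n}(\lambda)$ converges to a nonzero weighted sum of chi-squared variables, whose distribution function is continuous and strictly increasing on $[0,\infty)$. Both $c_\alpha(M_n)$ and $c_\alpha(\Mh)$ converge to its $(1-\alpha)$-quantile, the latter in probability. The remaining claims follow.

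For centered exponentials, take $\psi_{\bt}=e_{\bt}\circ\pi-\nu_{\Mh}(e_{\bt})$. Uniform convergence now needs only $\|r\|_{C^1(M)}\to0$, which holds for $k\ge2$, and \eqref{eq:nondeg} again gives nondegeneracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
Condition on $X_1,\ldots,X_{2m}$ and work on $\Omega_m$. Keep only the $O(b^{-d})$ indices $j$ for which $\psi_j=\chi_j\circ\pi$ does not vanish on $M$. Since $b\ge c\delta$, we have $|D^i\psi_j|\le C\delta^{-i}$ for $i\le\beta$. The $h$-neighborhood of the support of $\psi_j$ lies in a chart ball $B_j$ of radius $Cb$, and these balls have bounded overlap. Note that
\begin{align}
b^{-d/2}\bigg(\frac1m+\frac{\delta^{4\beta}}{m^2h^d}\bigg)\asymp\tau+h^{4\beta}\asymp(\rho_n^*)^2.\label{eq:balance}
\end{align}

Let $Y_j=b^{-d/2}\Ph_{I_1}(\chi_j)$ and $Z_j=Y_j-\nu_{\Mh}(\chi_j)\sum_lY_l$. The linear map $Y\mapsto Z$ has bounded operator norm. It annihilates $(\nu_{\Mh}(\chi_j))_j$ and fixes vectors whose coordinates sum to zero. We have $S_n(\omega)=Z^\top Z'$, with $Z'$ an independent copy of $Z$. If $Z$ has mean $\mathbf z$ and covariance matrix $\boldsymbol\Sigma$, then
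\begin{align}
\E S_n(\omega)=|\mathbf z|^2,\qquad\mathbb V\mathrm{ar}\,S_n(\omega)\le\|\boldsymbol\Sigma\|_F^2+2\|\boldsymbol\Sigma\|_F|\mathbf z|^2.\label{eq:moments}
\end{align}

By Proposition~\ref{prop:expansion},
\[
\mathbb V\mathrm{ar}\,Y_j\le\frac Cm+\frac{C\delta^{4\beta}}{m^2h^d}\,b^{-d}\int_{B_j}\Lambda^4\,\rd\nu_M.
\]
If $B_j\cap B_l=\emptyset$, any two summands of $Y_j$ and $Y_l$ that share an observation have product zero, so $|\mathrm{Cov}(Y_j,Y_l)|\le Cb^d/m$. Each $B_j$ meets a bounded number of other balls. Jensen's inequality and \eqref{eq:balance} give
\[
\|\boldsymbol\Sigma\|_F\le C(\rho_n^*)^2\|\Lambda^4\|=O_P\big((\rho_n^*)^2\big).
\]

Put $g=f-1$ and $\mathbf g=(b^{-d/2}\int\psi_jg\,\rd\nu_M)_j$. The coordinates of $\mathbf g$ sum to zero, so Proposition~\ref{prop:expansion} and the Cauchy--Schwarz inequality give
\[
|\mathbf z-\mathbf g|\le C\|G\|=O_P(\rho_n^*)+o_P(\|g\|).
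\]
Under $\mathcal H_0$, \eqref{eq:moments} now shows $S_n(\omega)=O_P((\rho_n^*)^2)$, which yields $C_\alpha$.

Under an alternative in $\mathcal A(\omega,\rho_n)$, let $\varphi=\Pi_\omega g$. Then $\langle g,\varphi\rangle\ge\frac34\|g\|^2$ and $\|\nabla_M\varphi\|\le\omega\|g\|$. Let $\bar\varphi_j$ be the mean of $\varphi$ on a chart ball of radius $Cb$ containing the support of $\psi_j$, where $C$ can be taken independent of $c_0$. Poincar\'e's inequality gives
\[
\Big\|\varphi-\sum_j\bar\varphi_j\psi_j\Big\|\le Cb\omega\|g\|\le\tfrac14\|g\|
\]
for small $c_0$. Also $\sum_jb^d\bar\varphi_j^2\le C\|g\|^2$. Hence $\frac12\|g\|^2\le\sum_j\bar\varphi_j\langle g,\psi_j\rangle\le C\|g\|\,|\mathbf g|$. As $\|g\|/\rho_n^*\to\infty$, we get $|\mathbf z|\ge c\|g\|$ with probability tending to one. By \eqref{eq:moments}, $S_n(\omega)=|\mathbf z|^2(1+o_P(1))$, and the test rejects with probability tending to one.
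\end{proof}

\subsection{Lower bounds}

Both lower bounds use the following construction; the notation is local to this subsection. Let $\tau\in[n^{-1},n^{-1/2}]$ and $e_n=n^{-\gamma/2}\tau^{\gamma/(2+2\gamma)}$, and let $\rho>0$ depend on $n$. Assume
\begin{align}
e_n\ge\sqrt\tau,\qquad\vartheta:=\rho/e_n\to0,\qquad n\tau\rho^2=O(1).\label{eq:regime}
\end{align}
Put $q=\tau^{1/(1+\gamma)}$. The first condition says $q\le n^{-\gamma}$. Since $\tau\ge1/n$, it implies $\gamma(1+\gamma)\le1$, and so $d>4\beta$. Since also $q\le n^{-1/(2+2\gamma)}$, considering $\gamma\ge0.35$ and $\gamma<0.35$ separately gives $q\le n^{-0.35}$.

\paragraph{Manifolds.}
Let $\sigma\colon\R^d\to\Sd$ be the inverse stereographic projection, with conformal factor $\varsigma(y)=2/(1+|y|^2)$. For a small compactly supported function $u$, let $M_u$ be the closure of $\{(1+u(y))\sigma(y):y\in\R^d\}$. Observing a point of $M_u$ amounts to observing a location $y$ and a height $u(y)$. The volume density of $M_u$ is proportional to $J(y,u,\nabla u)$, where
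\[
J(y,v,G)=\frac3{\vol(\Sd)}\big(\varsigma(y)(1+v)\big)^d\bigg(1+\frac{|G|^2}{\varsigma(y)^2(1+v)^2}\bigg)^{1/2}.
\]

Fix a cube $\mathcal C\subset\R^d$, a continuous function $g\colon\mathcal C\to[1,3]$, and a small $\eta>0$. Constants may depend on these, except those denoted by $C_d$. Divide $\mathcal C$ dyadically into \emph{blocks} of side $\delta\asymp n^{-1/d}$, and the blocks into \emph{cells} of side $h\asymp\delta\tau^{1/(4\beta+d)}$. Then
\begin{align}
(h/\delta)^d\asymp q,\qquad q(h/\delta)^{4\beta}\asymp\tau,\qquad\rho\asymp\vartheta h^{2\beta}\le C\vartheta(h/\delta)^{4\beta},\label{eq:scales}
\end{align}
where the last step uses $h\ge c\delta^2$. A cell is \emph{active} if it is at distance at least $\eta\delta$ from the boundary of its block. We take $u=u_0+w$, where $w$ is a corrugation and the mask $u_0$ hides its slope.

For every level $\ell$ with $R_\ell=2^{-\ell}\delta\in[h,\eta\delta/4]$, consider the dyadic cubes $E$ of side $R_\ell$ that contain an active cell. Let $y_E$ be the center of $E$, and let $\zeta_E$ be a rescaled smooth bump that equals one near $E$ and is supported in the concentric cube $3E$. This cube lies in the same block. Set
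\[
u_0(y)=\vartheta^{1/4}\sum_\ell\ell^{-2}R_\ell^k\sum_E\zeta_E(y)\,z_E^\top\big(1,(y-y_E)/R_\ell\big).
\]
The coefficients $z_E\in\R^{d+1}$ are iid with density $\varrho^4$, where $\varrho\ge0$ is smooth and compactly supported.

Each active cell $c$, with corner $y_c$, has a \emph{type} $\iota\in\{+,-\}$ and an independent phase $\theta_c$, uniform modulo $4$. With $n_+=1$, $n_-=\sqrt2$, and $N_c=2\varsigma(y_c)g(y_c)^{1/2}$, set on this cell
\[
w(y)=h\sqrt\rho\,\chi\Big(\frac{y-y_c}h\Big)U(\theta(y)),\qquad\theta(y)=\theta_c+n_\iota N_c\frac{(y-y_c)_1}h.
\]
Here $\chi$ is smooth, takes values in $[0,1]$, and is supported in $(0,1)^d$. The function $U$ is a smoothed triangle wave: it is even, $U(\theta+2)=-U(\theta)$, and $|U'|\le1$. Since $N_c$ is bounded below, we can choose $\chi$ and $U$ so that, for every phase and type, $\chi^2U'(\theta(y))^2=1$ outside a fraction $\eta$ of the cell. Outside the active cells, $w=0$. By \eqref{eq:scales}, $\|u\|_{C^k}\le C\vartheta^{1/4}\to0$ for all values of the parameters.

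\paragraph{Densities.}
On a cell of type $\iota$, write $\nabla u=H+n_\iota D$, where
\[
H=\nabla u_0+\sqrt\rho\,U(\theta(y))\nabla\chi,\qquad D=\sqrt\rho\,\chi N_cU'(\theta(y))\,(1,0,\ldots,0)^\top,
\]
and $\chi,\nabla\chi$ are evaluated at $(y-y_c)/h$. Define
\[
J^\pm=\tfrac12\big(J(y,u,H+n_\pm D)+J(y,u,H-n_\pm D)\big),\qquad F^\iota=\frac{J^++J^-}{2J^\iota}.
\]
Put $F^\iota=1$ outside the active cells. Taylor's formula gives
\begin{align}
F^\pm=1\pm\frac{\partial_{G_1}^2J}{4J}(y,u,H)\,|D|^2+O(\rho^2).\label{eq:F}
\end{align}
In particular, $F^\pm=1\pm\rho g\chi^2U'^2+o(\rho)$ on active cells. Hence, for any assignment $\iota(y)$ of types to blocks and all values of the parameters,
\begin{align}
\|F^\iota-1-\iota\rho g1_{\mathcal C}\|\le C_d\sqrt\eta\,\rho+o(\rho).\label{eq:signal}
\end{align}

We consider three priors on a block. Under prior $\pm$, all cells have type $\pm$ and $F=F^\pm$. Under prior $0$, the types are independent fair signs and $F=1$. We observe a Poisson process of locations with intensity $nFJ(y,u,\nabla u)\,\rd y$, together with their heights. In each prior, we tilt the product law of the parameters by a density proportional to $\exp(n\int_{\mathrm{block}}FJ\,\rd y)$. The tilt does not change the support, and it cancels the exponential factor in the Poisson likelihood.

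Let $Q^0,Q^+,Q^-$ be the resulting laws of the observations in the block, and let $\bar Q=(Q^++Q^-)/2$. For finite measures, write $\Hel^2(\mu,\mu')=\int(\sqrt{\rd\mu}-\sqrt{\rd\mu'})^2$.

\begin{lemma}\label{lem:block}
Under \eqref{eq:regime}, uniformly over blocks, $\Hel^2(Q^+,Q^-)=o(\tau)$ and $\Hel^2(\bar Q,Q^0)=o(1/n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: factorization.} Each $Q^\iota$ is the normalization of a measure $\widetilde Q^\iota$ with mass of order one, obtained as follows. Draw locations $\mathbf y$ from a Poisson process of intensity $n\,\rd y$ on the block, draw the parameters independently from their untilted law, and weight the outcome by $\prod_{y\in\mathbf y}(FJ)(y)$.

Fix $\mathbf y$. A \emph{cluster} is an active cell containing at least two locations. It is a \emph{masked pair} if it contains exactly two, and lies in one of the cubes $E$ such that $3E$ contains no further location. Assign to each masked pair the largest such cube and its level. The coefficient $z_E$ of an assigned cube affects only the heights and weights of its own pair.

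Condition on all unassigned coefficients; revealing them can only increase $\Hel$. The weighted law of the heights is then a product $\bigotimes_c\mu_c^\iota$ over occupied cells, with total mass at most $C^{|\mathbf y|}$. Put $\mu_c^*=(\mu_c^++\mu_c^-)/2$.

If $c$ is not a cluster, then $\mu_c^0=\mu_c^+=\mu_c^-$. This is clear for inactive cells. For a single location $y$ in an active cell, $\theta(y)$ is uniform for either type. Its reflection leaves $u,H,F^\iota$ unchanged and reverses $D$. The weight $F^\iota J(y,u,H+n_\iota D)$ can thus be replaced by $F^\iota J^\iota=(J^++J^-)/2$, which is also the averaged weight under prior $0$.

\emph{Step 2: clusters.} Put $s_\ell=\vartheta^{1/4}\ell^2(h/R_\ell)^\beta$. Let $t_c=\rho+s_\ell^4$ for a masked pair of level $\ell$, and $t_c=1$ for any other cluster. We claim
\begin{align}
\Hel^2(\mu_c^+,\mu_c^-)\le C^{|\mathbf y|}t_c,\qquad\Hel^2(\mu_c^*,\mu_c^0)\le C^{|\mathbf y|}\rho^2t_c.\label{eq:cluster}
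\end{align}
If $t_c\ge1$, this follows from the bound on the masses and from $F^\iota=1+O(\rho)$.

Consider then a masked pair $\{y,y'\}$ with $s=s_\ell\le1$. Interpolate $w$ at $y,y'$ by the affine function whose gradient is parallel to $y-y'$. Its slope is $O(\sqrt\rho)$ and its value at $y_E$ is $O(R_\ell\sqrt\rho)$. Thus the two heights equal those of the mask alone, with $z_E$ replaced by $z=z_E+v^\iota(\theta_c)$, where
\[
|v^\iota|\le Cs,\qquad v^\iota(\theta_c+2)=-v^\iota(\theta_c).
\]
It suffices to compare the weighted laws of $z$. Their densities are supported in a fixed bounded set and are given by
\[
m^\iota(z)=\E\big[\varrho^4(z-v^\iota)W^\iota F^\iota(y)F^\iota(y')\big],\qquad m^0(z)=\frac12\sum_{\iota=\pm}\E\big[\varrho^4(z-v^\iota)W^\iota\big].
\]
Here $\E$ is over $\theta_c$, and $W^\iota$ is the product of the values of $J$ at the two locations.

At both locations, $(u,H)$ and $(u,\nabla u)$ differ by $O(\sqrt\rho)$ from the value and gradient of the mask with coefficient $z$. Together with \eqref{eq:F}, this gives
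\[
W^\iota=W(z)\big(1+O(\sqrt\rho)\big),\qquad F^\pm(y)F^\pm(y')=1\pm\rho\varphi^\pm+O(\rho^{3/2}),
\]
where $W\asymp1$ and $\varphi^\iota=A(z)U'(\theta(y))^2+A'(z)U'(\theta(y'))^2$. The bounded functions $W,A,A'$ do not depend on the type or the phase. In particular, $\varphi^\iota$ has period $2$ in $\theta_c$, and $\E\varphi^+=\E\varphi^-$.

Expanding the fourth power shows that, for $|v|\le Cs$,
\[
\tfrac12\big(\varrho^4(z-v)+\varrho^4(z+v)\big)=\varrho^4(z)+O(e),\qquad e:=\varrho^2(z)s^2+s^4.
\]
By the symmetry $\theta_c\mapsto\theta_c+2$, we have $\E[\varrho^4(z-v^\iota)\varphi]=\varrho^4(z)\E\varphi+O(e)$ for $\varphi=1$ and for $\varphi=\varphi^\iota$. The leading terms therefore cancel in $m^+-m^-$ and in $m^*-m^0$, where $m^*=(m^++m^-)/2$. We also have the trivial bounds $|m^+-m^-|\le Cm^0$ and $|m^*-m^0|\le C\rho m^0$. Hence
\begin{align}
|m^+-m^-|+\rho^{-1}|m^*-m^0|\le C\min(e,m^0)+C\sqrt\rho\,m^0.\label{eq:dens}
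\end{align}

If $\varrho(z)\ge C's$ for a large constant $C'$, then $m^0\ge c\varrho^4$ and $e^2\le Cs^4m^0$. Otherwise $m^0\le Cs^4$. In both cases, $\min(e,m^0)^2\le Cs^4m^0$. Squaring \eqref{eq:dens}, dividing by $m^0\asymp m^*$, and integrating proves \eqref{eq:cluster}.

\emph{Step 3: products.} Write $\mu_c^\pm=(1\pm\xi_c)\mu_c^*$. Then $|\xi_c|\le1$, $\xi_c=0$ unless $c$ is a cluster, and $\int\xi_c^2\,\rd\mu_c^*\le C^{|\mathbf y|}t_c$. The density of $\frac12(\bigotimes\mu_c^++\bigotimes\mu_c^-)$ with respect to $\bigotimes\mu_c^*$ is the even part of $\prod(1+\xi_c)$. It differs from one by at most $2^{|\mathbf y|}\max_{c\ne c'}|\xi_c\xi_{c'}|$. By \eqref{eq:cluster} and the triangle inequality, with sums over clusters,
\begin{align*}
\Hel^2\Big(\bigotimes\mu_c^+,\bigotimes\mu_c^-\Big)&\le C^{|\mathbf y|}\sum_ct_c,\\
\Hel^2\Big(\tfrac12\bigotimes\mu_c^++\tfrac12\bigotimes\mu_c^-,\bigotimes\mu_c^0\Big)&\le C^{|\mathbf y|}\Big(\rho^2\sum_ct_c+\sum_{c\ne c'}t_c^2\Big).
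\end{align*}

\emph{Step 4: averaging over the locations.} Let $\epsilon_1$ and $\epsilon_2$ be the expectations of $C^{|\mathbf y|}\sum_ct_c$ and $C^{|\mathbf y|}\sum_{c\ne c'}t_c^2$. Since $n\delta^d\asymp1$, the weight $C^{|\mathbf y|}$ amounts, up to a constant, to multiplying the Poisson intensity by $C$.

We count configurations by the Mecke formula. Two locations in a common cell contribute a factor $O(q)$. A masked pair of a level $\ell$ other than the coarsest requires a third location within distance $CR_\ell$, which contributes $O(2^{-\ell d})$. Any other cluster requires a third location within distance $Ch$, which contributes $O(q)$. In $\epsilon_2$, these bounds hold whether or not the third location belongs to $c'$. Thus
\[
\epsilon_1\le Cq\Big(\rho+\sum_\ell2^{-\ell d}s_\ell^4+q\Big),\qquad\epsilon_2\le Cq^2\Big(\rho^2+\sum_\ell2^{-\ell d}s_\ell^8+q\Big).
\]
As $d>4\beta$, the first sum over $\ell$ is at most $C\vartheta(h/\delta)^{4\beta}$, and $q=o((h/\delta)^{4\beta})$. By \eqref{eq:scales}, $\epsilon_1=o(\tau)$. The second sum is at most $C\vartheta^2(h/\delta)^{8\beta}$ if $d>8\beta$, and at most $Cq\log^{17}n$ otherwise. Since $\tau^2\le1/n$ and $q\le n^{-0.35}$,
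\[
\epsilon_2\le o(\tau^2)+Cq^3\log^{17}n=o(1/n).
\]

Normalizing measures with masses of order one increases $\Hel$ by at most a constant factor. Hence $\Hel^2(Q^+,Q^-)\le C\epsilon_1$. The masses of $\widetilde Q^+$ and $\widetilde Q^-$ differ by $O(\sqrt{\epsilon_1})$, so the normalization of $\widetilde Q^++\widetilde Q^-$ equals $\bar Q+O(\sqrt{\epsilon_1})(Q^+-Q^-)$. Its squared Hellinger distance from $\bar Q$ is $O(\epsilon_1^2)$. Altogether,
\[
\Hel^2(\bar Q,Q^0)\le C\big(\rho^2\epsilon_1+\epsilon_2+\epsilon_1^2\big)=o(1/n),
\]
where we used $n\tau\rho^2=O(1)$.
\end{proof}

Below, the parameters of different blocks are independent given the choice of their priors, and $u=0$, $F=1$ outside $\mathcal C$. The Poisson process on $M_u$ has total intensity $(3+o(1))n$. With probability tending to one, it thus contains an iid sample of size $n$ from the density $f=F/\int F\,\rd\nu_{M_u}$. Under prior $0$ on all blocks, this sample satisfies $\mathcal H_0$. To bound the worst-case power, it therefore suffices to show that the total variation distance between the law of the process under the alternative prior and $\bigotimes Q^0$ tends to zero. There are $O(n)$ blocks, so by Lemma~\ref{lem:block} we may replace $\bigotimes Q^0$ by $\bigotimes\bar Q$.

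\begin{proof}[Proof of Theorem~\ref{thm:vmf}]
Take $\tau=1/n$ and $\rho=\kappa/\sqrt n$. Since $\gamma(1+\gamma)<1$, we have $\sqrt n\,e_n\to\infty$, and \eqref{eq:regime} holds. Choose $\mathcal C$ with $\nu_{\Sd}(\sigma(\mathcal C))\ge1-\eta$, let $g=2-\boldsymbol\mu^\top\sigma$, and use prior $-$ on every block. By Lemma~\ref{lem:block}, $\Hel^2(\bigotimes Q^-,\bigotimes\bar Q)=o(n\tau)=o(1)$.

By \eqref{eq:signal}, $\|f-f_{M_u,n}\|\le C_d\sqrt\eta\,\rho+o(\rho)$. The laws of $n$ observations from these two densities are therefore within total variation distance $C_d\kappa\sqrt\eta+o(1)$. The worst-case power is thus at most $\alpha+C_d\kappa\sqrt\eta+o(1)$, and $\eta$ is arbitrary. The last assertion follows from $\|u\|_{C^k}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
Let $\tau=\omega^{d/2}/n$, so that $\rho_n^*=\sqrt\tau+e_n$. Put $\rho=C_1\rho_n$ for a large constant $C_1$. Passing to subsequences, we may assume that either $e_n<\sqrt\tau$ for all $n$ or $e_n\ge\sqrt\tau$ for all $n$.

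In the first case, we use the argument of \citet{Ingster} on $\Sd$. Take $f=1+\rho\sum_j\varepsilon_j\varphi_j$, with independent signs $\varepsilon_j$ and smooth mean-zero bumps $\varphi_j$ of height one on a number of order $\omega^d$ of disjoint caps of radius $C/\omega$. For large $C$ and $\omega_0$, $\|\nabla f\|\le\frac12\omega\|f-1\|$, so $(\Sd,f)\in\mathcal A(\omega,\rho_n)$. The second moment of the mixture likelihood ratio is at most $\exp(Cn^2\rho^4\omega^{-d})\to1$.

In the second case, \eqref{eq:regime} holds, because $n\tau\rho^2=(\omega^d\rho^4)^{1/2}=O(1)$. Take $\mathcal C=[0,1]^d$ and $g=1$. Divide $\mathcal C$ into dyadic \emph{bins} of side $b\in[C_2/\omega,2C_2/\omega]$, with $C_2$ chosen below and $\omega_0\ge2C_2$. Since $\omega\le n^{1/d}$, we may take each bin to be a union of blocks. Give each bin an independent fair sign, and use the prior with that sign on all of its blocks.

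We first check that the resulting densities are alternatives. The set $\sigma(\mathcal C)$ covers at most half of the sphere. By \eqref{eq:signal}, $\|f-1\|\ge c_2\rho$ for small $\eta$, with $c_2$ independent of $\eta$. The step function $\iota1_{\mathcal C}$ is within $L^2$ distance $C_d\sqrt\eta$ of a function $\varphi$ with $\|\nabla_{M_u}\varphi\|\le C_d/(\eta b)$. Since $\|\varphi-\Pi_\omega\varphi\|\le\|\nabla_{M_u}\varphi\|/\omega$,
\[
\|f-\Pi_\omega f\|\le C_d\rho\Big(\sqrt\eta+\frac1{\eta C_2}\Big)+o(\rho)\le\tfrac12c_2\rho,
\]
on choosing first $\eta$ small and then $C_2$ large. For $C_1\ge1/c_2$, the whole support of the prior lies in $\mathcal A(\omega,\rho_n)$.

It remains to bound the distance between the mixture and $\bigotimes\bar Q$. On each block, write $\rd Q^\pm/\rd\bar Q=1\pm\xi$. By Lemma~\ref{lem:block}, $t:=\int\xi^2\,\rd\bar Q=o(\tau)$ uniformly. The second moment of the mixture likelihood ratio is
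\[
\prod_{\text{bins}}\frac12\Big(\prod_{\text{blocks}}(1+t)+\prod_{\text{blocks}}(1-t)\Big)\le\prod_{\text{bins}}\cosh\Big(\sum_{\text{blocks}}t\Big),
\]
where the inner products and sums run over the blocks of a bin. There are $O(\omega^d)$ bins, each with $O(n\omega^{-d})$ blocks. The right-hand side is therefore at most $\exp(o(n^2\tau^2\omega^{-d}))=1+o(1)$, and the total variation distance tends to zero.
\end{proof}

\end{document}
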